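# The Cost of Extending Quantum Differential Privacy Beyond a Promise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A classical mechanism that is $\varepsilon$-differentially private on a subset of databases can always be extended to a $2\varepsilon$-private mechanism on all of them. This paper asks what such an extension costs when the databases are classical and the output is a $D$-dimensional quantum state. An extension with parameter $2(D+1)\varepsilon$ always exists, and for $\varepsilon$ polynomially small in $1/D$ a factor of order $D$ is necessary. For each fixed $\varepsilon\in(0,1]$, the optimal worst-case parameter over all adjacency graphs is $\ln D-2\ln\ln D+O_\varepsilon(1)$. For ordinary databases, where adjacency means adding or removing one participant, it is $\Omega(\sqrt{\varepsilon\ln D/\ln\ln D})$ for fixed $\varepsilon$ and large $D$. Pure quantum differential privacy therefore has no extension theorem independent of the dimension.**

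## I. Introduction

Differential privacy [1] must hold on every database, while accuracy is usually needed only on typical ones. A common design method is therefore to build a mechanism on a promised set of databases and then extend it to the rest [2], [3]. Borgs, Chayes, Smith and Zadik [4] proved that this can always be done at the price of doubling $\varepsilon$, whatever the output space.

Zhou and Ying [5] defined differential privacy for quantum operations. To compute privacy parameters they introduced a metric on quantum states, the *proportional distance*, and they asked what a sample of inputs reveals about the privacy of a given mechanism. Their metric suggests a converse question: if the outputs on some inputs are compatible with $\varepsilon$-privacy, how private can the mechanism be made by choosing its other outputs freely?

The classical proof takes a pointwise minimum of probability densities. Density operators have no such minimum, and we show that the theorem itself fails.

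**Contributions of the paper:** We consider classical databases and $D$-dimensional quantum outputs.

1. A $2(D+1)\varepsilon$-private extension always exists. For $\varepsilon\le c_0D^{-14}$, the order $D\varepsilon$ is optimal. The hard instance is the averaging query of [5], and allowing $\delta\le\varepsilon/144$ does not help.
2. Our main theorem concerns fixed $\varepsilon\in(0,1]$ and $D\to\infty$. The optimal parameter over all adjacency graphs is $\ln D-2\ln\ln D+O_\varepsilon(1)$. So however small the constant $\varepsilon$ is, extending a mechanism that outputs $m$ qubits can force a privacy loss of $(1-o(1))\,m\ln2$.
3. In the same regime, the parameter is $\Omega(\sqrt{\varepsilon\ln D/\ln\ln D})$ already for the usual adjacency of adding or removing a participant. We do not have a matching upper bound in this case.

**Organisation of the paper:** Section II defines the extension cost. Section III treats small $\varepsilon$, and Section IV treats fixed $\varepsilon$. Three longer proofs are collected in Section V. Section VI discusses the scope of the results, earlier work and open questions.

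## II. Basic Definitions

### A. Proportional Distance

By Proposition 3 of [5], the proportional distance of two density operators is
$$PD(\rho,\sigma)=\sup_{|\psi\rangle}\left|\ln\frac{\langle\psi|\rho|\psi\rangle}{\langle\psi|\sigma|\psi\rangle}\right|.$$
We use the same formula for unnormalised positive operators. Thus $PD(A,B)\le t$ means $e^{-t}B\le A\le e^tB$; this is Thompson's metric [6]. Operators at finite distance have the same support. Since $|\ln\mathrm{Tr}A-\ln\mathrm{Tr}B|\le PD(A,B)$, normalising two operators at most doubles their distance.

### B. Databases and Mechanisms

A *database space* is a countable connected graph $\mathcal X$, whose edges join adjacent databases. We write $\mathrm{dist}$ for its graph distance. The standard example is the *histogram space* $\mathbb N^U$ over a finite set $U$ of record types. There, an edge adds or removes one participant, and $\mathrm{dist}$ is the $l_1$-distance.

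A *mechanism* assigns a density operator $\mathcal M(x)$ on $\mathbb C^D$ to each database $x$. It can be viewed as the quantum operation that reads $x$ and prepares $\mathcal M(x)$.

**Definition 1** (Quantum Differential Privacy). *A mechanism is $(\varepsilon,\delta)$-private if $\mathrm{Tr}[P\mathcal M(x)]\le e^\varepsilon\,\mathrm{Tr}[P\mathcal M(y)]+\delta$ for all adjacent $x,y$ and all $0\le P\le I$. It is $\varepsilon$-private if this holds with $\delta=0$, that is, if $PD(\mathcal M(x),\mathcal M(y))\le\varepsilon$ for all adjacent $x,y$.*

### C. Extension Cost

**Definition 2** (Privacy on a Promise). *Let $\emptyset\ne\mathcal P\subseteq\mathcal X$. A map $\mathcal M$ from $\mathcal P$ to density operators is $\varepsilon$-private on $\mathcal P$ if*
$$PD(\mathcal M(h),\mathcal M(h'))\le\varepsilon\,\mathrm{dist}(h,h')\qquad(h,h'\in\mathcal P).$$
*An extension of $\mathcal M$ is a mechanism on $\mathcal X$ that agrees with $\mathcal M$ on $\mathcal P$.*

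This condition is necessary for an $\varepsilon$-private extension to exist. It is also the hypothesis of [4], which gives a $2\varepsilon$-private extension whenever the operators $\mathcal M(h)$ commute.

**Definition 3** (Extension Cost). *The cost $\varepsilon^*(\varepsilon,D)$ is the infimum of the numbers $t$ such that, for all $\mathcal X$ and $\mathcal P$, every map with outputs on $\mathbb C^D$ that is $\varepsilon$-private on $\mathcal P$ has a $t$-private extension. The cost $\varepsilon^*_{\rm hist}(\varepsilon,D)$ is defined in the same way with $\mathcal X$ restricted to histogram spaces.*

All the $\mathcal M(h)$ share one support, and a $t$-private extension has this support everywhere. Hence both costs are nondecreasing in $D$. In proofs of upper bounds we restrict to the common support and assume that every $\mathcal M(h)$ is invertible.

## III. Extension for Small Privacy Parameters

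### A. A General Extension Mechanism

**Theorem 1.** *For all $\varepsilon>0$ and all $D$, we have $\varepsilon^*(\varepsilon,D)\le2(D+1)\varepsilon$.*

*Proof.* For $x\in\mathcal X$ and $v\in\mathbb C^D$, put
$$f_x(v)=\sup_{h\in\mathcal P}e^{-\varepsilon\,\mathrm{dist}(x,h)}\langle v|\mathcal M(h)^{-1}|v\rangle,\qquad A_x=\int_{\mathbb C^D}|v\rangle\langle v|\,e^{-f_x(v)}\,dv.$$
For any $h\in\mathcal P$, privacy on $\mathcal P$ shows that $f_x(v)$ is within a factor $e^{\varepsilon\,\mathrm{dist}(x,h)}$ of $\langle v|\mathcal M(h)^{-1}|v\rangle$. So $A_x$ is finite and positive definite. For $x=h$ the integral is Gaussian, and $A_h$ is proportional to $\mathcal M(h)$.

If $x,y$ are adjacent, then $f_x\ge e^{-\varepsilon}f_y$. The substitution $v=e^{\varepsilon/2}v'$ gives $A_x\le e^{(D+1)\varepsilon}A_y$. Therefore $A_x/\mathrm{Tr}A_x$ is a $2(D+1)\varepsilon$-private extension. □

### B. An Illustrative Example

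Attach a pure state $|\psi_u\rangle$ to each record type $u$. On a database with $n=\sum_ux_u$ participants, the averaging query of [5, Section III-E] returns
$$\mathcal M(x)=\frac1n\sum_ux_u|\psi_u\rangle\langle\psi_u|.$$
On a suitable promise, this query is $(6/n)$-private with no noise at all. Yet every extension has $e^{\varepsilon'}-1\ge D/(6n)$. The next theorem states this in terms of $\varepsilon$ and also allows $\delta>0$.

**Theorem 2.** *There is a constant $c_0\in(0,1]$ with the following property. For $D\ge2$ and $0<\varepsilon\le c_0D^{-14}$, there is an averaging query with outputs on $\mathbb C^D$ that is $\varepsilon$-private on a subset of a histogram space, and all of whose $(\varepsilon',\delta)$-private extensions satisfy*
$$e^{\varepsilon'}-1+D\delta\ge D\varepsilon/72.$$

The proof is in Subsection V-A. Taking $\delta=0$ and using $\ln(1+t)\ge t/(1+t)$, we obtain:

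**Corollary 1.** *For $D\ge2$ and $0<\varepsilon\le c_0D^{-14}$,*
$$D\varepsilon/73\le\varepsilon^*_{\rm hist}(\varepsilon,D)\le\varepsilon^*(\varepsilon,D)\le2(D+1)\varepsilon.$$

## IV. Extension for Fixed Privacy Parameters

For constant $\varepsilon$, Theorem 1 is exponentially far from optimal.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1$ and all $D\ge D_0(\varepsilon)$,*
$$c\,\frac{\varepsilon^3D}{\ln^2D}\le\exp\varepsilon^*(\varepsilon,D)\le C\,\frac{\varepsilon D}{\ln^2D}.$$
*In particular, $\varepsilon^*(\varepsilon,D)=\ln D-2\ln\ln D+O_\varepsilon(1)$.*

The two logarithms have the following origin. Within about $(\ln D)/\varepsilon$ steps of the promise, the constraints are still tight enough to prevent the largest jumps. At each of these steps, an extension may also distort its output by an amount of order $\ln D$. It uses this allowance to place about $(\ln^2D)/\varepsilon$ blocks of the output space on different scales. After that, only the dimension of one block matters.

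### A. Separation of Scales

Call a set $\mathcal C$ of positive operators a *body* if it is compact and convex, contains a positive definite operator, and contains $B$ whenever $0\le B\le A\in\mathcal C$. An element $E$ of a set $\mathcal K$ is *$\kappa$-dominant* if $A\le\kappa E$ for all $A\in\mathcal K$.

Fix subspaces
$$\mathbb C^D=V_0\supseteq V_1\supseteq\cdots\supseteq V_m=\{0\},\qquad\dim(V_k/V_{k+1})\le w.$$
Let $\mathcal C(k)$ consist of the elements of $\mathcal C$ supported in $V_k$, and form the Minkowski sums
$$\mathcal C^{[j]}=\sum_{k=0}^j4^k\,\mathcal C(k)\qquad(0\le j\le m).$$
Since $0\in\mathcal C(j+1)\subseteq\mathcal C(j)$, convexity gives
$$\mathcal C^{[j]}\subseteq\mathcal C^{[j+1]}\subseteq5\,\mathcal C^{[j]}.\tag{1}$$

**Lemma 1.** *For every body $\mathcal C$, the set $\mathcal C^{[m]}$ has a $32w$-dominant element.*

The bound depends on the block size $w$, and not on $D$ or $m$. The proof is in Subsection V-B.

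We also need the shorted operator, or Schur complement [7]. For $A\ge0$ and a subspace $V$, it is defined by
$$\langle\psi|A_V|\psi\rangle=\inf_{\phi\perp V}\langle\psi+\phi|A|\psi+\phi\rangle.$$
It is supported in $V$ and satisfies $0\le A_V\le A$. If a Hermitian $X$ is supported in $V$ and $X\le A$, then $X\le A_V$.

*Proof of the upper bound in Theorem 3.* Put
$$b=\Big\lfloor\frac{\ln D}{10}\Big\rfloor,\qquad r_0=\Big\lfloor\frac{\ln D}{4\varepsilon}\Big\rfloor,\qquad m=br_0,\qquad w=\lceil D/m\rceil,$$
and fix subspaces $V_k$ as above. For $x\in\mathcal X$, let $r(x)=\mathrm{dist}(x,\mathcal P)$ and
$$\mathcal C_x=\{A\ge0:\ A\le e^{\varepsilon\,\mathrm{dist}(x,h)}\mathcal M(h)\text{ for all }h\in\mathcal P\}.$$
Let $\rho$ be the output at a point of $\mathcal P$ nearest to $x$. Privacy on $\mathcal P$ gives $e^{-\varepsilon r(x)}\rho\in\mathcal C_x$, and every element of $\mathcal C_x$ is at most $e^{\varepsilon r(x)}\rho$. So $\mathcal C_x$ is a body. For adjacent $x,y$ we have $\mathcal C_x\subseteq e^\varepsilon\mathcal C_y$.

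Set $j(x)=b\min(r(x),r_0)$ and $\mathcal K_x=\mathcal C_x^{[j(x)]}$. Choose $E_x\in\mathcal K_x$ as follows.

- If $r(x)\le r_0$, take $e^{-\varepsilon r(x)}\sum_{k\le j(x)}4^k\rho_{V_k}$. It is $e^{2\varepsilon r_0}$-dominant, because every element of $\mathcal C_x(k)$ is at most $e^{\varepsilon r(x)}\rho_{V_k}$.
- If $r(x)\ge r_0$, take the $32w$-dominant element of Lemma 1.

When $r(x)=r_0$, use the choice with the smaller constant, so that both bounds hold. Let $F_x$ maximise the trace on $\mathcal K_x$, and define
$$G_x=(E_x+F_x)/2\in\mathcal K_x,\qquad\mathcal M'(x)=G_x/\mathrm{Tr}\,G_x.$$
For $x\in\mathcal P$ we have $E_x=F_x=\mathcal M(x)$, so $\mathcal M'$ is an extension.

Suppose that $\mathcal K_x\subseteq\gamma\mathcal K_y$, that $\mathcal K_y\subseteq\gamma\mathcal K_x$, and that $E_y$ is $\kappa$-dominant. Then $G_x\le2\gamma\kappa G_y$ and $\mathrm{Tr}\,G_y\le\gamma\,\mathrm{Tr}F_x\le2\gamma\,\mathrm{Tr}\,G_x$. Hence
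$$\mathcal M'(x)\le4\gamma^2\kappa\,\mathcal M'(y).$$

Adjacent $x,y$ fall into one of two cases. If $r(x),r(y)\le r_0$, then (1) allows $\gamma=5^be^\varepsilon$, and
$$4\gamma^2\kappa\le4e^2\,25^b\,e^{2\varepsilon r_0}\le4e^2D^{0.83}.$$
If $r(x),r(y)\ge r_0$, we may take $\gamma=e^\varepsilon$, and $4\gamma^2\kappa\le128e^2w$. For $D\ge D_0(\varepsilon)$, both bounds are $O(\varepsilon D/\ln^2D)$ with an absolute constant. □

### B. Averaging over a Group

Both remaining lower bounds use the next lemma. It turns a private extension into a single operator $W$ that is almost preserved by a family of matrices.

We use it in two settings.

- (i) $G$ is a nilpotent group with a finite symmetric generating set $\Sigma$, and $\mathcal X$ is its Cayley graph, with edges $\{g,gs\}$.
- (ii) $G=\mathbb Z^U$, $\Sigma=\{\pm e_u\}$ and $\mathcal X=\mathbb N^U$.

In both, $\mathrm{dist}(g,h)=|h^{-1}g|$, where $|\cdot|$ is word length.

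**Lemma 2.** *Let $0<\varepsilon\le1$ and $a\ge1$. Let $\pi$ be a representation of $G$ on $\mathbb C^D$ with $\|\pi(g)\|^2\le e^{a+\varepsilon|g|/4}$ for all $g$. Suppose that $\varepsilon^*(\varepsilon,D)<L-1$ in setting (i), or that $\varepsilon^*_{\rm hist}(\varepsilon,D)<L-1$ in setting (ii). Then, with $R=5aL/\varepsilon$, there is an operator $W$ such that*
$$e^{-R}I\le W\le e^RI,\qquad\pi(s)W\pi(s)^\dagger\le e^LW\quad(s\in\Sigma).\tag{2}$$

*Proof.* The operators $Q_g=\pi(g)\pi(g)^\dagger$ satisfy $PD(Q_g,Q_h)\le a+\varepsilon\,\mathrm{dist}(g,h)/4$. Let $r=\lceil4a/\varepsilon\rceil\le5a/\varepsilon$, and let $\mathcal P\subseteq\mathcal X$ be a maximal set with pairwise distances at least $r$. On $\mathcal P$ we have $PD(Q_g,Q_h)\le\varepsilon\,\mathrm{dist}(g,h)/2$. So $Q_h/\mathrm{Tr}\,Q_h$ is $\varepsilon$-private on $\mathcal P$, and it has an $(L-1)$-private extension $\mathcal M'$.

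By McShane's formula [8],
$$\varphi(g)=\inf_{h\in\mathcal P}\big[\ln\mathrm{Tr}\,Q_h+\varepsilon\,\mathrm{dist}(g,h)/2\big]$$
is an $(\varepsilon/2)$-Lipschitz extension of $\ln\mathrm{Tr}\,Q_h$. Put $A_g=e^{\varphi(g)}\mathcal M'(g)$. Then $A_h=Q_h$ on $\mathcal P$, and $PD(A_g,A_{gs})\le L-1/2$ on every edge. Every $g\in\mathcal X$ is within distance $r$ of $\mathcal P$, so
$$PD(A_g,Q_g)\le(L-1/2)r+a+\varepsilon r/4\le R.$$
Thus $W_g=\pi(g)^{-1}A_g(\pi(g)^{-1})^\dagger$ satisfies
$$e^{-R}I\le W_g\le e^RI,\qquad\pi(s)W_{gs}\pi(s)^\dagger\le e^LW_g.$$

There are finite sets $F_n\subseteq\mathcal X$ with $F_ns\subseteq\mathcal X$ and $|F_ns\,\triangle\,F_n|/|F_n|\to0$ for all $s\in\Sigma$. In setting (i) this is the amenability of nilpotent groups. In setting (ii) take $F_n=\{1,\dots,n\}^U$. Any limit point $W$ of the averages of $W_g$ over $F_n$ satisfies (2). □

*Proof of the lower bound in Theorem 3.* Put $\theta=\varepsilon/8$. Let $\Sigma$ consist of the matrices
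$$s=I+\theta|\xi\rangle\langle j|,$$
where $2\le j\le D$ and $\xi\in\{-1,0,1\}^D$ is nonzero and supported on indices smaller than $j$. This set is symmetric. It generates a group $G$ of upper unitriangular matrices, which is nilpotent. Each generator has norm at most $1+\theta$ on $l_\infty^D$, so $\|g\|^2\le D(1+\theta)^{2|g|}$. Lemma 2 applies with $\pi(g)=g$ and $a=\ln D$.

Write $\varepsilon^*=\varepsilon^*(\varepsilon,D)$. If $\varepsilon^*\ge\ln D-1$, there is nothing to prove. Otherwise take $\varepsilon^*+1<L\le\ln D$, and let $W$ satisfy (2).

The numbers $\ln W_{ii}$ lie in $[-R,R]$, and $2R+1\le11(\ln^2D)/\varepsilon$. So there is a set $J$ of at least $\varepsilon D/(11\ln^2D)$ indices on which the $W_{ii}$ agree within a factor $e$. For large $D$ it has at least two elements. Let $j=\max J$ and $J'=J\setminus\{j\}$, and let $\xi$ have independent random signs on $J'$ and zeros elsewhere. Then
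$$s^\dagger|\xi\rangle=|\xi\rangle+\theta|J'|\,|j\rangle.$$
Evaluate $sWs^\dagger\le e^LW$ at $|\xi\rangle$ and take expectations. The cross terms vanish, leaving
$$\sum_{i\in J'}W_{ii}+\theta^2|J'|^2W_{jj}\le e^L\sum_{i\in J'}W_{ii}.$$
Therefore
$$e^L\ge1+\frac{\theta^2|J'|}e\ge\frac{\theta^2|J|}e\ge\frac{\varepsilon^3D}{704\,e\ln^2D}.$$
Letting $L$ decrease to $\varepsilon^*+1$ completes the proof. □

### C. Ordinary Databases

The last proof uses the Cayley graph of a noncommutative group. In a histogram space the order in which participants join is irrelevant, so Lemma 2 needs commuting matrices. The cost is still unbounded.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for $0<\varepsilon\le1$ and all $D\ge D_1(\varepsilon)$,*
$$\varepsilon^*_{\rm hist}(\varepsilon,D)\ge c\sqrt{\frac{\varepsilon\ln D}{\ln\ln D}}.$$

The proof is in Subsection V-C.

## V. Technical Proofs

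### A. Proof of Theorem 2

**The instance.** Let $k=\lfloor D/2\rfloor$. Take a list $\Xi$ of $O(k^2)$ vectors in $\{\pm1\}^k$ such that the coordinates of a uniformly chosen member are unbiased and 4-wise independent [9]. Put $U=\Xi\times\Xi$ and
$$T=8k^2|U|,\qquad B=8k^2T,\qquad N=\Big\lceil\frac6{\varepsilon|U|}\Big\rceil,\qquad n=N|U|.$$
If $c_0$ is small enough, then $N\ge2k^2B$ and $\varepsilon/2\le6/n\le\varepsilon$.

For $u=(\xi,\zeta)$, let $|\psi_u\rangle=(\xi,\zeta)/\sqrt{2k}$, a unit vector in $\mathbb C^{2k}\subseteq\mathbb C^D$. The promise consists of the histograms
$$x_Z(u)=N+\xi^\top Z\zeta,\qquad Z\in\{0,\dots,B\}^{k\times k}.$$
Each has $n$ participants, and the averaging query returns
$$\mathcal M(x_Z)=\frac1{2k}\begin{pmatrix}I&Z/N\\Z^\top/N&I\end{pmatrix}.$$
Since $\|Z\|\le N/2$, this operator is at least $I/(4k)$ on $\mathbb C^{2k}$. Hence $PD(\mathcal M(x_Z),\mathcal M(x_{Z'}))\le2\|Z-Z'\|/N$.

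For a real vector $v$, we have $\mathbb E(\xi^\top v)^2=\|v\|^2$ and $\mathbb E(\xi^\top v)^4\le3\|v\|^4$. Hölder's inequality gives $\mathbb E|\xi^\top v|\ge\|v\|/\sqrt3$. Applying this to $\xi$ and then to $\zeta$ yields
$$\mathrm{dist}(x_Z,x_{Z'})=|U|\,\mathbb E|\xi^\top(Z-Z')\zeta|\ge|U|\,\|Z-Z'\|/3.$$
So $\mathcal M$ is $(6/n)$-private on the promise.

**An upper bound from privacy.** Let $\mathcal M'$ be an $(\varepsilon',\delta)$-private extension. Write $\gamma=e^{\varepsilon'}-1$ and $\beta=\gamma+\delta$. For adjacent $x,y$ and a unit vector $v$,
$$|\langle v|\mathcal M'(y)-\mathcal M'(x)|v\rangle|\le\gamma\langle v|\mathcal M'(x)|v\rangle+\delta\le\beta.\tag{3}$$
Let $F(x)$ be the real part of the $k\times k$ block of $\mathcal M'(x)$ in the position of $Z$. Put $\Delta_u(x)=F(x+e_u)-F(x)$. By (3), the entries of $\Delta_u(x)$ have absolute value at most $\beta$.

Write $|\psi_u^-\rangle=(\xi,-\zeta)/\sqrt{2k}$. Then
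$$\xi^\top F(x)\zeta=\frac k2\Big(\langle\psi_u|\mathcal M'(x)|\psi_u\rangle-\langle\psi_u^-|\mathcal M'(x)|\psi_u^-\rangle\Big).$$
Each of the families $|\psi_u\rangle\langle\psi_u|$ and $|\psi_u^-\rangle\langle\psi_u^-|$ averages to $I/(2k)$ on $\mathbb C^{2k}$. So (3) gives, for every $x$,
$$\sum_u\xi^\top\Delta_u(x)\zeta\le|U|(\gamma/2+k\delta).\tag{4}$$

**A lower bound from the promise.** Let $x=x_Z+y$, where $Z$ is uniform in $\{0,\dots,B-1\}^{k\times k}$ and $y$ is independent and uniform in $\{1,\dots,T\}^U$. Increasing $Z_{ij}$ by one adds $\sum_u\xi_i\zeta_je_u$ to $x$. We compute the expected change of $F_{ij}$ in two ways.

First, telescope over $Z_{ij}$. The entries of $F(x_Z+y)$ are within $\beta|U|T$ of those of $Z/(2kN)$. So the expected change is at least $1/(2kN)-2\beta|U|T/B$.

Second, change the coordinates of $x$ one at a time. The step for $u$ contributes $\xi_i\zeta_j\Delta_u(x+z)_{ij}$ for some fixed $z\in\{-1,0,1\}^U$. The laws of $x+z$ and $x$ are within total variation distance $|U|/T$. So the expected change is at most
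$$\sum_u\xi_i\zeta_j\,\mathbb E\,\Delta_u(x)_{ij}+2\beta|U|^2/T.$$

Comparing the two bounds and summing over $i,j$ gives
$$\mathbb E\sum_u\xi^\top\Delta_u(x)\zeta\ge\frac k{2N}-\frac{\beta|U|}2.$$
Together with (4), this yields $k/(2n)\le\gamma+(k+1/2)\delta\le\gamma+D\delta$. Finally, $k\ge D/3$ and $1/n\ge\varepsilon/12$. □

### B. Proof of Lemma 1

**Reduction to an inequality.** Let $B_k=\{v\in V_k:|v\rangle\langle v|\in\mathcal C\}$ and
$$f_k(\psi)=\max_{A\in\mathcal C(k)}\langle\psi|A|\psi\rangle=\max_{v\in B_k}|\langle\psi|v\rangle|^2.$$
The second equality holds because $v=A\psi/\sqrt{\langle\psi|A|\psi\rangle}$ satisfies $|v\rangle\langle v|\le A$ whenever the denominator is nonzero.

We need $E\in\mathcal C^{[m]}$ with $32w\langle\psi|E|\psi\rangle\ge\sum_k4^kf_k(\psi)$ for all $\psi$. By compactness it suffices to treat finitely many vectors $\psi_1,\dots,\psi_N$. By the minimax theorem it then suffices to treat each weighted sum of these inequalities, and the weights can be absorbed into the vectors. Define
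$$T=\sum_i|i\rangle\langle\psi_i|,\qquad P_k=\max_{A\in\mathcal C(k)}\mathrm{Tr}(TAT^\dagger).$$
For a linear map $X:\mathbb C^D\to\mathbb C^N$, define the seminorms
$$s_k(X)=\Big(\sum_i\max_{v\in B_k}|\langle i|X|v\rangle|^2\Big)^{1/2}.$$
It remains to prove
$$\sum_k4^ks_k(T)^2\le32w\sum_k4^kP_k.\tag{5}$$

**Extending $T$ from a subspace.** We claim that for each $j$ there is a linear map $T_j$ that equals $T$ on $V_j$ and satisfies $\|T_jv\|^2\le P_j$ for all $v\in B_0$.

On Hermitian operators, consider the finite sublinear functional
$$p(X)=\inf\{t\ge0:\ X\le tA\text{ for some }A\in\mathcal C\}.$$
If $X$ is supported in $V_j$ and $X\le tA$ with $A\in\mathcal C$, then $X\le tA_{V_j}$ and $A_{V_j}\in\mathcal C(j)$. So $\mathrm{Tr}(TXT^\dagger)\le P_j\,p(X)$ for all such $X$.

The Hahn–Banach theorem extends this linear functional to one of the form $\mathrm{Tr}(QX)$, with $Q$ Hermitian and $\mathrm{Tr}(QX)\le P_j\,p(X)$ for all Hermitian $X$. Taking $X=-|v\rangle\langle v|$ shows that $Q\ge0$. Taking $X=|v\rangle\langle v|$ shows that $\langle v|Q|v\rangle\le P_j$ on $B_0$.

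On $V_j$ we have $\|Q^{1/2}v\|=\|Tv\|$. Hence there is a contraction $K$ with $KQ^{1/2}=T$ on $V_j$. The map $T_j=KQ^{1/2}$ proves the claim. We take $T_m=0$.

**Telescoping.** If $\Pi$ is the projector onto $X(V_k)$, then $|\langle i|X|v\rangle|\le\|\Pi|i\rangle\|\,\|Xv\|$ for $v\in V_k$. Therefore
$$s_k(X)\le\sqrt{\dim X(V_k)}\,\max_{v\in B_k}\|Xv\|.\tag{6}$$
On $V_k$ we have $T=\sum_{j=k}^{m-1}(T_j-T_{j+1})$. The $j$th term vanishes on $V_{j+1}$, so its rank on $V_k$ is at most $(j-k+1)w$. Since $P_{j+1}\le P_j$, it maps $B_k$ into the ball of radius $2\sqrt{P_j}$. By (6),
$$2^ks_k(T)\le2\sqrt w\sum_{t=0}^{m-1-k}\frac{\sqrt{t+1}}{2^t}\cdot2^{k+t}\sqrt{P_{k+t}}.$$
The Cauchy–Schwarz inequality gives $\sum_{t\ge0}2^{-t}\sqrt{t+1}\le\sqrt8$. Young's convolution inequality now gives (5). □

### C. Proof of Theorem 4

We use the depth-robust graphs of Erdős, Graham and Szemerédi [10]. There are constants $c_1\in(0,1)$ and $c_2>0$ such that, for all large $m$, some directed acyclic graph on $[m]$ has the following properties:

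- its edge set $E$ has at most $c_2m\ln m$ elements;
- after deletion of any set of at most $c_1m$ vertices, it still has a path with at least $c_1m$ vertices.

Number the vertices so that the tail of each edge is smaller than its head. Let $q=\lambda^2\ge4$ be a power of two, and let $H$ be the symmetric orthogonal $q\times q$ Hadamard matrix, with entries $\pm1/\lambda$.

**Commuting operators.** For $S\subseteq[m]$, let $\mathcal H_S$ be a tensor product with one factor per edge. The factor is $\mathbb C$ if both endpoints lie in $S$, and $\mathbb C^q$ otherwise. The output space is $\bigoplus_S\mathcal H_S$, of dimension at most $2^mq^{|E|}$.

A record type $(k,u)$ consists of a vertex $k$ and a label $u_e\in[q]$ for each edge $e$ at $k$. The operator $T_{k,u}$ vanishes on $\mathcal H_S$ if $k\in S$. Otherwise it maps $\mathcal H_S$ to $\mathcal H_{S\cup\{k\}}$, and acts as the identity on edges not at $k$. On an edge at $k$ with label $i$, it acts as follows.

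| | Other endpoint not in $S$ | Other endpoint in $S$ |
|---|---|---|
| $k$ is the tail | $\lvert i\rangle\langle i\rvert$ | $\langle i\rvert$ |
| $k$ is the head | $\sum_pH_{pi}\lvert p\rangle\langle p\rvert$ | $\sum_pH_{pi}\langle p\rvert$ |

If the tail uses label $i$ and the head uses label $j$, the composite on that edge is $H_{ij}\langle i|$ in either order. Two operators with the same vertex have product zero. Hence all the $T_{k,u}$ commute.

The lower left entry of the table and the composite have norm $1/\lambda$. The other three entries have norm $1$. So a product of these operators that maps $\mathcal H_S$ to $\mathcal H_{S'}$ has norm at most $\lambda^{-b(S,S')}$ on $\mathcal H_S$, where $b(S,S')$ counts the edges with head in $S'\setminus S$ and tail outside $S$.

**Weights.** Define
$$\omega(S)=\min\Big\{j+\sum_{i=1}^jb(S_{i-1},S_i):\ \emptyset=S_0\subsetneq\cdots\subsetneq S_j=S\Big\}.$$
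Then $\omega(\emptyset)=0$, and $\omega(S')\le\omega(S)+1+b(S,S')$ for $S\subsetneq S'$.

We also have $\omega([m])\ge c_1m$. Indeed, take a chain ending at $[m]$ whose sum counts fewer than $c_1m$ edges, and delete the heads of those edges. Along any remaining edge, the index of the block $S_i\setminus S_{i-1}$ strictly increases. A path with $c_1m$ vertices remains, so $j\ge c_1m$.

Let $\Lambda$ act as $\lambda^{\omega(S)}$ on $\mathcal H_S$, and put $N_{k,u}=\Lambda T_{k,u}\Lambda^{-1}$. These operators commute and square to zero. A product of them maps different spaces $\mathcal H_S$ into orthogonal subspaces, so by the preceding bounds it has norm at most $\lambda$. With $\theta=\varepsilon/8$, define a representation of $\mathbb Z^U$ by
$$\pi(x)=\prod_{(k,u)}(I+\theta x_{k,u}N_{k,u}).$$
Expanding the product gives $\|\pi(x)\|\le\lambda e^{\theta|x|}$. Lemma 2 therefore applies with $a=\ln q$.

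**Testing the averaged operator.** Suppose that the histogram cost in this dimension is smaller than $L-1$, and let $W$ satisfy (2). Applying (2) to $I\pm\theta N_{k,u}$ gives
$$\|W^{-1/2}N_{k,u}W^{1/2}\|\le\kappa:=e^{L/2}/\theta.$$

Add an auxiliary register $\mathbb C^q$ for each edge. Let $\Pi_{k,u}$ project the auxiliary registers of the edges at $k$ onto their labels in $u$. Let $H_k$ apply $H$ to the auxiliary register of every edge with tail $k$. Put
$$C_k=\sum_u\Pi_{k,u}\otimes N_{k,u},\qquad K=H_mC_m\cdots H_1C_1.$$
Conjugation by $I\otimes W^{1/2}$ fixes each $H_k$ and turns each $C_k$ into a block diagonal operator of norm at most $\kappa$. Thus $\|K\|\le e^R\kappa^m$.

Now start in $\mathcal H_\emptyset$, with every edge in the state $q^{-1/2}\sum_i|i\rangle|i\rangle$ jointly with its auxiliary register. Apart from the weights, $K$ acts on each edge separately. The tail step fixes this state. The Hadamard gate and the head step then produce
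$$q^{-1/2}\sum_j|j\rangle\sum_iH_{ji}H_{ij}=q^{-1/2}\sum_j|j\rangle,$$
which is a unit vector. The weights multiply to $\lambda^{\omega([m])}$, so $\|K\|\ge\lambda^{c_1m}$. Taking logarithms of the two bounds,
$$\frac{c_1m}2\ln q\le\frac{5L}\varepsilon\ln q+m\Big(\frac L2+\ln\frac8\varepsilon\Big).\tag{7}$$

**Choice of parameters.** Let $L\ge\ln(8/\varepsilon)$ be large. Choose the least power of two $q$ with $\ln q\ge6L/c_1$, and take $m=\lceil21L/(c_1\varepsilon)\rceil$. The last term of (7) is at most $(c_1m/4)\ln q$. So (7) implies $m\le20L/(c_1\varepsilon)$, a contradiction.

The logarithm of the output dimension is at most $C'(L^2/\varepsilon)\ln(L/\varepsilon)$ for an absolute constant $C'$. By monotonicity in the dimension, $\varepsilon^*_{\rm hist}(\varepsilon,D)\ge L-1$ whenever $\ln D$ is at least this quantity. For $D\ge D_1(\varepsilon)$, we can take $L$ to be a small absolute multiple of $\sqrt{\varepsilon\ln D/\ln\ln D}$. □

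## VI. Discussions and Conclusion

A classical mechanism that is private on a promise can be completed at a cost independent of its output space. With quantum outputs, the worst-case cost is of order $D\varepsilon$ for polynomially small $\varepsilon$, and logarithmic in $D$ for fixed $\varepsilon$ on general adjacency graphs.

### A. Scope of the Results

The extensions in Theorems 1 and 3 are existence results, and we do not claim that they can be prepared efficiently. The lower bounds in Theorems 3 and 4 concern pure privacy. Their instances have infinitely many databases and outputs with unbounded condition numbers. By compactness of the state space, finite subgraphs already witness any smaller bound, but we give no estimate of their size.

### B. Related Work

The closest result on privacy is the classical theorem of [4]. Work on quantum differential privacy has developed its information-theoretic formulation [11] and its composition properties [12]. We know of no earlier treatment of extension with quantum outputs.

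The order $D$ in Section III has a linear predecessor. Rieffel [13] showed that the Lipschitz extension constant of the Hermitian $D\times D$ matrices under the operator norm is $2D(D/(D+1))^{D-1}-1$. Theorem 2 adapts the underlying smoothing argument, due to Lindenstrauss [14], to histograms and to $(\varepsilon,\delta)$-privacy. The integral in Theorem 1 is the Binet–Legendre construction, whose stability was studied by Matveev and Troyanov [15].

Haettel [16] identified the injective hull of the positive definite cone with the space of norms. Combined with John's ellipsoid theorem [17], this already gives an extension cost of $O(\varepsilon+\ln D)$. Theorem 3 shows that the logarithm is necessary, and determines both its coefficient and the next term. Lemma 1 refines John's theorem along a chain of subspaces, and its Hahn–Banach step is a form of Pietsch's extension theorem for 2-summing operators [18].

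The averaging in Lemma 2 follows Dixmier [19]. The gap between arbitrary and Euclidean norms for a family of matrices was studied by Ando and Shih [20]. The construction for Theorem 4 was suggested by Pisier's relation between similarity problems and factorisation length [21], and by the use of Forrelation [22] to separate sequential from parallel quantum queries [23].

### C. Topics for Future Research

For fixed $\varepsilon$, the histogram cost lies between the orders $\sqrt{\ln D/\ln\ln D}$ and $\ln D$, and its true order remains open. We have also not determined the dependence on $\varepsilon$ of the bounded term in Theorem 3, or the cost for parameters between the two regimes treated here. Finally, it would be useful to know how much a small $\delta>0$ lowers the cost when $\varepsilon$ is fixed.
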